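\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Idle}{\mathit{Idle}}

\title{\bf Monotone Service Rate Control in Tandem and Fork-Join Queues with Abandonments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider tandem and fork-join networks of first-come-first-served exponential single-server stations. Service rates are controlled at a cost, and servers may idle. Each customer has one deadline for the whole visit and abandons when it expires, whether waiting or in service. We prove that under discounting there is an optimal policy for which a completion at one station never lowers the rate of another. Apart from a growth bound on arrivals, this holds for arbitrary arrival and deadline processes, provided that the control affects neither them nor what is observed about them. It also holds for long-run average cost when arrivals are Poisson and patience times are i.i.d.\ with finite mean. For Markovian networks with a common abandonment rate, we obtain the full transition monotonicity of Weber and Stidham, including arrivals, admission control and finite buffers. We then prove two converses under discounting. In a Markovian line with station-dependent abandonment rates, each station's optimal rate is nondecreasing in its own queue length for all problem data if and only if the abandonment rates are equal. At a single station with Poisson arrivals and a bounded, continuous, positive patience density, an arrival never lowers the optimal rate, for all problem data, if and only if patience is exponential.
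\end{abstract}

\section{Introduction}

Impatient customers often need more than one service. Patients pass through triage and treatment, perishable items pass through several production stages, and computing requests are split among servers and time out as a whole. Patience times in practice can also be far from exponential (see Brown et al.\ \cite{brown}). Our objective is to determine how much of the monotone structure of optimal service rate control survives in such systems.

In particular, we consider networks of exponential single-server stations that serve in order of arrival. The stations may be in series or in a fork-join arrangement, with finite or infinite buffers between them. A manager chooses each service rate from a compact set, or idles the server, and pays effort, holding and abandonment costs. Each customer has a single deadline, which applies in queue and in service and does not depend on the control.

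Without abandonments, monotonicity of the optimal rate at a single station goes back to Crabill \cite{crabill}; see also Stidham and Weber \cite{sw} and George and Harrison \cite{gh}. Rosberg et al.\ \cite{rvw} treated two stations in series. Weber and Stidham \cite{ws} proved that cycles and series of Markovian queues have \emph{transition monotone} optimal policies: moving a customer at one station never lowers the optimal rate at another. Veatch and Wein \cite{vw} and Glasserman and Yao \cite{gy} extended this theorem through submodularity, and Koole \cite{koole} surveys the resulting theory.

With abandonments, the transition rates are unbounded and depend on the state. Down et al.\ \cite{dkl} and Bhulai et al.\ \cite{bbs} developed truncation methods for such models. For one Markovian station, \c{C}ekyay \cite{cekyay} studied discounted service rate control. Wu and Ayhan \cite{wa}, whose paper is our starting point, proved monotonicity for an infinite buffer under both the discounted and the average criterion, with an arbitrary continuous effort cost. They also compared payment at arrival with payment at completion, and asked what happens when admissions are controlled too. For non-exponential patience, Ko\c{c}a\u{g}a \cite{kocaga} used a diffusion approximation, and Legros et al.\ \cite{ljk} approximated the waiting time of the first customer in line. Master and Bambos \cite{mb} obtained monotone rates for a fixed batch of jobs whose value decays in service. Work on tandem systems with abandonments or deadlines has addressed server assignment (Zayas-Cab\'an et al.\ \cite{zc}, Andrad\'ottir and Ayhan \cite{aa}), the division of processing among jobs \cite{deadline}, and heavy-traffic performance (Curtis et al.\ \cite{cgi}). We know of no earlier version of the Weber--Stidham theorem for these networks with impatient customers, even with exponential patience.

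We show that this theorem has two parts which behave differently under abandonment. The part concerning service completions is insensitive to the patience distribution. The part concerning arrivals characterizes the exponential distribution. More precisely, we prove the following.
\begin{enumerate}
\item A completion at one station never lowers the optimal rate at another (Theorem \ref{T:gen}). Under discounting, this holds for arbitrary exogenous arrivals, deadlines and information about them, subject to a growth bound on arrivals. Under the average criterion, it holds for Poisson arrivals and i.i.d.\ patience times with finite mean.
\item In a Markovian network with a common abandonment rate, transition monotonicity also holds for arrivals and for the admission rate, under both criteria (Theorem \ref{T:exp}).
\item In a discounted Markovian line whose abandonment rates are not all equal, there are problem data for which some station must slow down when its \emph{own} queue grows (Theorem \ref{T:rates}).
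\item At a discounted single station with any non-exponential patience density that is bounded, continuous and positive, there are problem data for which an arrival lowers the optimal rate (Theorem \ref{T:nonexp}).
\end{enumerate}
We also extend the payment comparison of \cite{wa} to the setting of the first result, and answer the admission question of \cite{wa} for one server with finite capacity.

The positive results rest on one observation. If the state records how far each station has advanced along the list of customers, then deleting a given customer from the list is a lattice homomorphism. We therefore uniformize only the controlled events and treat everything between them as one random homomorphism. The exchange argument that we use for the controlled events is that of \cite{ws}, in the lattice form of \cite{vw,gy}. The translation-invariant submodularity of Section \ref{S:exp} is $L^\natural$-convexity (Murota \cite{murota}). It has been used with cumulative coordinates for serial and perishable inventories by Huh and Janakiraman \cite{hj} and Chen et al.\ \cite{cpp}.

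Section \ref{S:form} sets up the models and their optimality equations. Sections \ref{S:gen} and \ref{S:exp} treat general and exponential patience, respectively. Section \ref{S:fail} proves the converses, and Section \ref{S:conc} concludes.

\section{Problem formulation}\label{S:form}

There are $K$ stations, each with one server that takes customers in their order of arrival to the network. A customer needs one service at every station. Let $y_k$ be the number of customers present who still need station $k$. These are the $y_k$ youngest customers, so the number in the network is $|y|:=\max_k y_k$. The layout is described by constants $b_{kl}\in\{0,1,\dots,\infty\}$ and the requirement that $y$ belong to
\[
L=\{y\in\Z_+^K:\ y_k-y_l\le b_{kl}\text{ for all }k,l\}.
\]
Thus $b_{kl}=0$ means that station $k$ precedes station $l$, and any fork-join precedence order can be specified. A \emph{line} has $b_{k,k+1}=0$ for all $k<K$. Its queue lengths are $x_1=y_1$ and $x_k=y_k-y_{k-1}$ for $k\geq 2$, and $b_{k,k-1}$ is the buffer size at station $k$.

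A completion at station $k$ is the transition $T_k:y\mapsto y-e_k$, where $e_k$ is the $k$th unit vector. The station is \emph{available} if $y-e_k\in L$. Its actions form a compact metric space $A_k$, with continuous rate $\mu_k\ge0$ and continuous cost rate $f_k$ of any sign. The action $\Idle\in A_k$ has zero cost and is the only action with zero rate. A station that is not available must idle.

The holding cost rate, and the cost when the deadline of the $j$th youngest customer expires, are respectively
\begin{equation}\label{E:cost}
h|y|+\sum_{k=1}^K h_ky_k
\qquad\text{and}\qquad
c\,\ind\{j\le |y|\}+\sum_{k=1}^K c_k\ind\{j\le y_k\}.
\end{equation}
Here $h,c\ge0$, while $h_k$ and $c_k$ have any sign. In a line this allows arbitrary station-dependent holding and abandonment costs. We use two models of arrivals and deadlines.

\medskip\noindent\textbf{Model G (general patience).}
Arrivals and expirations of deadlines are read off the path of an observed process $Z_t$ that the control does not affect. We take $Z$ to be a measurable, time-homogeneous Markov process on a Borel space. Since $Z_t$ may contain the time and the whole history, this permits nonstationary or batch arrivals, dependent patience times, and deadlines announced in advance. Simultaneous events are processed in an order determined by $Z$. We assume that the expected number of arrivals in $(0,t]$ is at most $M(1+t)$, where $M$ does not depend on $Z_0$.

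Call a customer \emph{live} from arrival until the deadline, even if that customer has already been served. Let $N(z)$ be the number of live customers, and number them from the youngest. The state is $s=(z,y)$ with $y\in L(z):=\{y\in L:|y|\le N(z)\}$. An arrival adds one to every coordinate of $y$. The deadline of live customer $j$ replaces each $y_k$ by $y_k-\ind\{j\le y_k\}$.

The main example has Poisson arrivals and independent, identically distributed patience times, with $z$ the list of ages of the live customers. We call this the \emph{Poisson case}. In it, the customers who have left are irrelevant, and the policy defined below depends only on the ages and positions of those present.

\medskip\noindent\textbf{Model M (Markovian).}
The state is $s=y$, and each customer present abandons at rate $\theta\ge0$. Admission is treated as station $0$, with action set $A_0$, rate $\mu_0$, cost rate $f_0$ and transition $T_0y=y+(1,\dots,1)$. This covers pricing, and also the admission of classes that pay different rewards on entry. Capacity limits $y_k\le b_{k0}$ may be added to $L$, and station $0$ is available when $T_0y\in L$. If there are no such limits, $A_0$ need not contain $\Idle$, so uncontrolled Poisson arrivals are included.

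\medskip
We minimize expected cost discounted at rate $\alpha>0$. We write $\alpha=0$ for the long-run average criterion, which is the upper limit of expected cost per unit time. \emph{Throughout, $\alpha=0$ is allowed only in the Poisson case with finite mean patience, and in Model M with $\theta>0$.}

Choose $\Lambda$ larger than all the rates $\mu_k(a)$. Give each station an independent Poisson clock of rate $\Lambda$ whose ticks carry independent uniform marks on $(0,1)$. A tick of clock $k$ causes the transition $T_k$ if its mark is at most $\mu_k(a)/\Lambda$, where $a$ is the current action. A policy chooses the actions at time $t$ measurably from the uncontrolled history up to $t$ and the ticks and marks before $t$. By the compensation formula, we may charge $f_k(a)/\Lambda$ at each tick of clock $k$ in place of the running cost $f_k(a)$.

Let $S^0_t$ be the evolution with no controlled transitions, and let $C^0_t$ be its discounted cost up to time $t$. Let $\tau$ be the time of the first tick of any clock. Define
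\begin{align*}
\cP v(s)&=\E_s\big[C^0_\tau+e^{-\alpha\tau}v(S^0_\tau)\big],\\
\cT_kv(s)&=\min_{a}\Big\{\frac{f_k(a)}{\Lambda}+\frac{\mu_k(a)}{\Lambda}v(T_ks)+\Big(1-\frac{\mu_k(a)}{\Lambda}\Big)v(s)\Big\},
\end{align*}
with $\cT_kv(s)=v(s)$ if $k$ is not available. Let $\cT$ be the average of the $\cT_k$ over all stations.

For $\alpha>0$, let $V=V_\alpha$ be the optimal cost. When $k$ is available, put $m_k(s)=V(s)-V(T_ks)$ and consider the problem
\begin{equation}\label{E:greedy}
\max_{a\in A_k}\{\mu_k(a)m_k(s)-f_k(a)\}.
\end{equation}
Let $\pi^*$ be the stationary policy that uses a maximizer with the largest rate. We denote this rate by $\mu_k^*(s)$, with $\mu_k^*(s)=0$ if $k$ is not available. If $a$ and $a'$ are maximizers for marginal values $m<m'$, then adding their optimality inequalities gives $\mu_k(a)\le\mu_k(a')$. Hence, as in \cite{wa}, $\mu_k^*$ is a nondecreasing function of $m_k$.

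\begin{lemma}\label{L:dp}
Let $\alpha>0$, $v_0=0$ and $v_{n+1}=\cP\cT v_n$. Then $v_n\to V$ pointwise, $V=\cP\cT V$, and $\pi^*$ is optimal. In Model M, a stationary policy that is optimal from every state must use maximizers of \eqref{E:greedy} in every state. These statements also hold for a Markovian line whose abandonment rate depends on the station.
\end{lemma}

\begin{proof}
By backward induction, $v_n$ is the minimal expected cost up to and including the $n$th tick. The number of customers that can appear by time $t$ has a bound that does not depend on the policy and whose mean grows linearly in $t$. Therefore the expected absolute discounted cost after the $n$th tick tends to zero uniformly over policies, and $v_n\to V$. Moreover, $|v_n|$ is bounded by a fixed multiple of $1+N(z)$ in Model G, and of $1+|y|$ otherwise. Dominated convergence gives $V=\cP\cT V$.

The policy $\pi^*$ attains the minima in $\cT V$, so iterating this equation shows that its cost is $V$. In the Markovian models, each clock has positive probability of producing the first tick while the system is still in its initial state. An action that is not a maximizer there makes the cost strictly larger than $V$.
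\end{proof}

\begin{lemma}\label{L:avg}
In the cases where $\alpha=0$ is allowed, each $m_k(s)$ converges as $\alpha\downarrow0$. If $m_k$ is defined at $\alpha=0$ as this limit, then $\pi^*$ is average optimal.
\end{lemma}

\begin{proof}
In the Poisson case, the live customers form an $M/G/\infty$ queue that does not depend on the policy. In Model M we create such a queue by giving every initial customer and every tick of clock $0$ an exponential lifetime of rate $\theta$. This lifetime serves as the patience time if the tick admits a customer. Adding the number of unexpired lifetimes to the state changes neither the $v_n$ nor $V$.

Let $\sigma$ be the first time at which this queue drops to zero. It has finite mean. By Wald's identity, so do the number of ticks before $\sigma$ and the number and total lifetime of the customers who are live before $\sigma$. These quantities bound the absolute cost up to $\sigma$ under every policy. The proof of Lemma \ref{L:dp} therefore applies, for every $\alpha\ge0$, to the problem stopped at $\sigma$. Its value $U_\alpha$ tends to $U_0$ by dominated convergence.

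The network is in the empty state $\varnothing$ at time $\sigma$ under every policy. Hence, for $\alpha>0$,
\[
V_\alpha(s)=U_\alpha(s)+\E_s[e^{-\alpha\sigma}]\,V_\alpha(\varnothing).
\]
The last term depends only on the infinite-server queue, so it is the same for the two outcomes of any tick. Thus the marginal values of $V_\alpha$ equal those of $U_\alpha$ and converge to those of $U_0$. In particular, the limiting policy $\pi^*$ is optimal for the undiscounted stopped problem.

The successive emptying times divide the time after $\sigma$ into i.i.d.\ cycles that no policy can alter. Given the past, every policy has expected cost at least $U_0(\varnothing)$ in each cycle, with equality for $\pi^*$. Wald's identity and the elementary renewal theorem show that the average cost is at least $U_0(\varnothing)/\E_\varnothing\sigma$, again with equality for $\pi^*$.
\end{proof}

\section{Optimal policy when patience times are general}\label{S:gen}

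Section \ref{S:mono} proves monotonicity with respect to service completions in Model G. Section \ref{S:prop} examines how the optimal policy depends on costs and rewards.

\subsection{Monotonicity with respect to service completions}\label{S:mono}

Write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. A subset of $\Z^d$ is a \emph{sublattice} if it is closed under both operations. The sets $L$ and $L(z)$ are sublattices. A function $v$ on a sublattice is \emph{submodular} if $v(y\wedge y')+v(y\vee y')\le v(y)+v(y')$ for all $y,y'$. Our first main result is the following.

\begin{theorem}\label{T:gen}
Consider Model G with $\alpha>0$, or its Poisson case with finite mean patience and $\alpha=0$. If $y,y'\in L(z)$ satisfy $y'\le y$ and $y'_k=y_k$, then
\[
\mu_k^*(z,y')\ge\mu_k^*(z,y).
\]
In particular, under the optimal policy $\pi^*$, a service completion at one station never lowers the rate of any other station.
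\end{theorem}

In a line, it follows that every station after the first works at least as fast just after receiving a customer as just before, whatever the patience distribution. The proof has three steps.
\begin{enumerate}
\item The controlled transitions preserve submodularity (Lemma \ref{L:control}).
\item So does the entire evolution between two ticks (Lemma \ref{L:free}).
\item Hence $V$ is submodular, which orders the marginal values $m_k$.
\end{enumerate}

\begin{lemma}\label{L:control}
Let $D\subset\Z^d$ be a sublattice, and let station $k$ be available at $y\in D$ when $y-e_k\in D$. If $v$ is submodular on $D$, then so is $\cT_kv$.
\end{lemma}

\begin{proof}
Let $a$ and $a'$ attain the minimum in $\cT_kv$ at $y$ and $y'$. Label the two points so that either $y_k<y'_k$, or $y_k=y'_k$ and $\mu_k(a)\ge\mu_k(a')$. With one uniform variable $\xi$, put $I=\ind\{\xi\le\mu_k(a)/\Lambda\}$ and $I'=\ind\{\xi\le\mu_k(a')/\Lambda\}$. In both cases $y_k-I\le y'_k-I'$, and therefore
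\begin{align*}
(y-Ie_k)\wedge(y'-I'e_k)&=(y\wedge y')-Ie_k,\\
(y-Ie_k)\vee(y'-I'e_k)&=(y\vee y')-I'e_k.
\end{align*}
The left sides belong to $D$. Consequently $a$ is allowed at $y\wedge y'$, and $a'$ is allowed at $y\vee y'$. Apply the submodular inequality to $y-Ie_k$ and $y'-I'e_k$, take expectations, and add $(f_k(a)+f_k(a'))/\Lambda$. This yields
$\cT_kv(y\wedge y')+\cT_kv(y\vee y')\le\cT_kv(y)+\cT_kv(y')$.
\end{proof}

Call a map $\psi:\Z\to\Z$ a \emph{compression} if $\psi(i)-\psi(i-1)\in\{0,1\}$ for every $i$. We let it act on vectors coordinatewise. A composition of compressions is a compression. Since a compression is nondecreasing,
\begin{equation}\label{E:hom}
\psi(y\wedge y')=\psi(y)\wedge\psi(y'),\qquad \psi(y\vee y')=\psi(y)\vee\psi(y').
\end{equation}
Since it also does not increase distances, it preserves every constraint $y_k-y_l\le b$ with $b\ge0$.

\begin{lemma}\label{L:free}
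In Model G, if $v(z,\cdot)$ is submodular on $L(z)$ for every $z$, then so is $\cP v(z,\cdot)$.
\end{lemma}

\begin{proof}
Fix the path of $Z$ and the value of $\tau$. An arrival acts on $y$ by the compression $i\mapsto i+1$. The deadline of live customer $j$ acts by the compression $i\mapsto i-\ind\{j\le i\}$. The times of these events and the indices $j$ are determined by $Z$ and do not depend on $y$. This is the reason for keeping served customers on the list until their deadlines. Hence
\[
S^0_t=(Z_t,\psi_t(y)),
\]
where $\psi_t$ is one compression, common to all initial values $y$, that maps $L(z)$ into $L(Z_t)$.

Both costs in \eqref{E:cost} are submodular in $y$. Indeed, a function of one coordinate satisfies the submodular inequality with equality. A nondecreasing function of $|y|$ is submodular because $|y\vee y'|=\max(|y|,|y'|)$ and $|y\wedge y'|\le\min(|y|,|y'|)$. By \eqref{E:hom}, composition with a compression preserves submodularity. Thus $C^0_\tau+e^{-\alpha\tau}v(S^0_\tau)$ is submodular in $y$ on every path. Taking expectations proves the lemma.
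\end{proof}

\begin{proof}[Proof of Theorem \ref{T:gen}]
For $\alpha>0$, Lemmas \ref{L:dp}, \ref{L:control} and \ref{L:free} show that $V(z,\cdot)$ is submodular. If $k$ is not available at $y$, there is nothing to prove. Otherwise,
\[
(y-e_k)\wedge y'=y'-e_k\qquad\text{and}\qquad (y-e_k)\vee y'=y.
\]
Hence $k$ is available at $y'$, and
\[
V(z,y'-e_k)+V(z,y)\le V(z,y-e_k)+V(z,y').
\]
This says that $m_k(z,y)\le m_k(z,y')$. The inequality passes to $\alpha=0$ by Lemma \ref{L:avg}. The result follows because $\mu_k^*$ is nondecreasing in $m_k$.
\end{proof}

\begin{remark}
For $\alpha>0$, the argument extends to services made of exponential phases, in the spirit of Jo and Stidham \cite{js}. Suppose that $Z$ reveals, at each arrival, how many phases the customer needs at each station. Use as the $k$th coordinate the number $p_k$ of phases that remain at station $k$. Both $y_k$ and the number $y_k^-$ of customers with no phase completed at station $k$ are nondecreasing functions of $p_k$. The constraints $y_k\le y_l^-+b_{kl}$, $k\neq l$, therefore define a sublattice, and the costs are submodular in $p$. An arrival or a deadline acts on each $p_k$ by a nondecreasing map. It acts on all the $y_k$ and $y_k^-$ by one compression, so it preserves the constraints. Both lemmas apply, and Theorem \ref{T:gen} holds with $p$ in place of $y$.
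\end{remark}

\subsection{Dependence on costs and on the time of payment}\label{S:prop}

Consider a second network, marked by tildes, in which each of $h,c,h_k,c_k$ is at least as large as in the first. All other data are the same.

\begin{theorem}\label{T:comp}
Under the assumptions of Theorem \ref{T:gen}, $\tilde\mu_k^*(z,y')\ge\mu_k^*(z,y)$ whenever $y'\le y$ and $y'_k=y_k$. If the two optimally controlled networks start in the same state and share $Z$, the clocks and the marks, then $\tilde y(t)\le y(t)$ for all $t$. Thus every customer who completes service in the first network does so, no later, in the second.
\end{theorem}

\begin{proof}
Append to $y$ a coordinate $i\in\{0,1\}$ that never changes, where $i=0$ selects the second network. Each cost becomes $F(y)+(1-i)H(y)$, with $F$ submodular and $H$ nondecreasing and submodular. This function is submodular in $(y,i)$. The proof of Theorem \ref{T:gen} therefore applies on $L(z)\times\{0,1\}$. Comparing $(y',0)$ with $(y,1)$ gives the first claim.

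Arrivals and deadlines preserve the relation $\tilde y\le y$. A tick of clock $k$ could destroy it only if $\tilde y_k=y_k$. In that case $\tilde\mu_k^*\ge\mu_k^*$, so the second network has a completion whenever the first does. Finally, live customer $j$ has completed service exactly when $j>|y|$, and $|\tilde y|\le|y|$.
\end{proof}

\begin{corollary}
Under the same assumptions, suppose that each customer pays $r\ge0$. Moving the payment from the time of arrival to the end of service weakly raises the optimal rate of every station in every state. When payment is at the end of service, all optimal rates are nondecreasing in $r$.
\end{corollary}

\begin{proof}
For a customer who arrives at time $t_0$ and leaves at time $t_1$,
\[
re^{-\alpha t_1}\ind\{\text{served}\}=re^{-\alpha t_0}-\alpha r\int_{t_0}^{t_1}e^{-\alpha t}\dd t-re^{-\alpha t_1}\ind\{\text{abandoned}\}.
\]
The first term on the right does not depend on the policy. Payment at the end of service thus amounts to replacing $(h,c)$ by $(h+\alpha r,c+r)$, and Theorem \ref{T:comp} applies.
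\end{proof}

For one Markovian station, these comparisons of rates are due to Wu and Ayhan \cite[Section 4]{wa}.

\section{Optimal policy when patience times are exponential}\label{S:exp}

\subsection{Joint admission and service rate control in networks}

In Model M, admission behaves like any other station.

\begin{theorem}\label{T:exp}
Consider Model M with $\alpha>0$, or with $\alpha=0$ and $\theta>0$. Let $k,l\in\{0,\dots,K\}$, and let station $l$ be available at $y$. Then
\[
\mu_k^*(T_ly)\ge\mu_k^*(y)\quad\text{if }l\ne k,\qquad\qquad \mu_l^*(T_ly)\le\mu_l^*(y).
\]
In a line, $\mu_k^*$ is nondecreasing in $x_1,\dots,x_k$ and nonincreasing in $x_{k+1},\dots,x_K$. In particular, the optimal admission rate $\mu_0^*$ is nonincreasing in every queue length.
\end{theorem}

\begin{proof}
Put $b_{0k}=0$ for all $k$, and consider the sublattice
\[
\hat L=\{q\in\Z^{K+1}:\ q_k-q_l\le b_{kl}\text{ for }0\le k,l\le K\}.
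\]
A point $q$ represents the state $y(q)=(q_1-q_0,\dots,q_K-q_0)$. Write $\hat v(q)=v(y(q))$. Every transition $T_k$, including $T_0$, is now $q\mapsto q-e_k$. By Lemma \ref{L:control}, $\cT$ preserves the submodularity of $\hat v$.

To treat $\cP$, attach to every integer $i$ an independent exponential time $\zeta_i$ of rate $\theta$. Define a random compression by
\[
\psi_t(0)=0,\qquad \psi_t(i)-\psi_t(i-1)=\ind\{\zeta_i>t\}.
\]
Starting from $q$, give the $j$th youngest customer the remaining patience time $\zeta_{q_0+j}$. Then $\psi_t(q_k)-\psi_t(q_0)$ is the number of survivors at time $t$ among the $y_k$ youngest customers. Thus, for every $q$, the process $y(\psi_t(q))$ has the law of $S^0_t$.

In expectation, the holding and abandonment costs amount to the cost rate
\[
H(q)=(h+\theta c)\Big(\max_{k\ge1}q_k-q_0\Big)+\sum_{k=1}^K(h_k+\theta c_k)(q_k-q_0),
\]
which is submodular. We have
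\[
\widehat{\cP v}(q)=\E\Big[\int_0^\tau e^{-\alpha t}H(\psi_t(q))\dd t+e^{-\alpha\tau}\hat v(\psi_\tau(q))\Big].
\]
By \eqref{E:hom}, this is submodular whenever $\hat v$ is. Hence $\hat V$ is submodular for $\alpha>0$. Exactly as in the proof of Theorem \ref{T:gen}, we conclude under both criteria that
\begin{equation}\label{E:order}
q'\le q\ \text{ and }\ q'_k=q_k\quad\Longrightarrow\quad\mu_k^*(y(q'))\ge\mu_k^*(y(q)).
\end{equation}

Taking $q'=q-e_l$ gives the first inequality of the theorem. The state $T_ly$ is also represented by $q+\sum_{i\ne l}e_i$, which gives the second. In a line, adding a customer at station $l$ is represented both by $q-\sum_{i<l}e_i$ and by $q+\sum_{i\ge l}e_i$. Apply \eqref{E:order} to the first representation when $l\le k$, and to the second when $l>k$.
\end{proof}

\subsection{A single station with no abandonment during service}

In the model of Wu and Ayhan \cite{wa}, the customer in service does not abandon. With $i\ge1$ customers and action $a$, the departure rate is $\mu(a)+(i-1)\theta$ and the cost rate is $hi+c(i-1)\theta+f(a)$. Here $\theta>0$ and $\mu(a)>0$. Idling is encoded by $\mu(\Idle)=\theta$ and $f(\Idle)=c\theta$. Wu and Ayhan asked whether the double-threshold admission structure of \cite{wa2} survives when the service rate is controlled as well.

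If every working rate exceeds $\theta$, this model is Model M with rate $\mu-\theta$ and cost $f-c\theta$, and Theorem \ref{T:exp} applies. For finite capacity, a direct argument removes that restriction.

\begin{proposition}
Give this station a capacity $B<\infty$ and finitely many Poisson classes with rates $\lambda_j$ and admission rewards $r_j$. Under either criterion the following hold.

(i) If idling is allowed, there is an optimal policy in which $\mu$ is nondecreasing in the queue length and each class is admitted below a single threshold.

(ii) If idling is forbidden, there is an optimal policy in which $\mu$ is first nonincreasing and then nondecreasing, and each class is admitted on an interval of states.
\end{proposition}

\begin{proof}
The model is finite and unichain with compact action sets, so the optimality equations have a solution and determine optimal policies \cite[Sections 6.2 and 8.4]{put}. Let $V$ be the value or relative value function. Put
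\[
m_i=V(i)-V(i-1),\quad \Phi(m)=\max_a\{\mu(a)m-f(a)\},\quad \Psi(m)=\sum_j\lambda_j(r_j-m)^+.
\]
With $g$ the optimal average cost when $\alpha=0$, and $g=0$ otherwise, the equations are
\[
\alpha V(i)+g=hi+\ind\{i\ge1\}\big[(i-1)\theta(c-m_i)-\Phi(m_i)\big]-\ind\{i<B\}\Psi(m_{i+1}).
\]
Subtracting consecutive equations gives, for $1\le i\le B$,
\begin{equation}\label{E:diff}
(\alpha+\theta)m_i-(h+c\theta)=J_i+\Psi(m_i)-\ind\{i<B\}\Psi(m_{i+1}).
\end{equation}
Here $J_1=\theta(m_1-c)-\Phi(m_1)$, and $J_i=(i-2)\theta(m_{i-1}-m_i)+\Phi(m_{i-1})-\Phi(m_i)$ for $i\ge2$. The function $\Phi$ is nondecreasing, while $\Psi$ is nonnegative and nonincreasing.

Let $m_i>\dots>m_n$, with $i<n$, be a maximal strictly decreasing run. The right side of \eqref{E:diff} is nonnegative at $n$. If $i\ge2$, it is nonpositive at $i$, which contradicts $m_i>m_n$. Hence such a run can only begin at $i=1$, and $m$ first decreases and then is nondecreasing. If idling is allowed, then $J_1\le0$, and the same contradiction arises for $i=1$. In that case $m$ is nondecreasing. Both claims follow, since it is optimal to admit class $j$ in state $i<B$ exactly when $m_{i+1}\le r_j$.
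\end{proof}

\section{Systems in which monotonicity fails}\label{S:fail}

Throughout this section $\alpha>0$ is fixed, buffers are infinite, and arrivals are Poisson and uncontrolled. By \emph{problem data} we mean the arrival rate, the action sets and the costs. The next two theorems show that the abandonment rate in Theorem \ref{T:exp} can depend neither on the station nor on the customer's age.

\begin{theorem}\label{T:rates}
Consider a Markovian line in which each customer at station $k$ abandons at rate $\theta_k\ge0$. The following are equivalent.

(a) $\theta_1=\dots=\theta_K$.

(b) For all problem data, there is a stationary policy, optimal from every state, under which no station's rate is lowered by an arrival or by a completion at another station.

(c) For all problem data, there is a stationary policy, optimal from every state, under which each station's rate is nondecreasing in its own queue length.
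\end{theorem}

\begin{theorem}\label{T:nonexp}
Consider the Poisson case with $K=1$. Suppose that the patience distribution has a density that is bounded, continuous and positive on $(0,\infty)$. An arrival never lowers $\mu_1^*$, for all problem data, if and only if the patience distribution is exponential. If it is not exponential, the data can be chosen so that the decrease is strict for every choice of maximizers in \eqref{E:greedy}.
\end{theorem}

In each case we first construct states with wrongly ordered marginal values. For this purpose we allow the arrival rate to be zero and some stations to have $\Idle$ as their only action. The following lemma turns such a construction into a strict reversal of optimal rates in a nondegenerate system.

\begin{lemma}\label{L:pert}
In either setting, suppose that the action sets are finite and $m_k(s')<m_k(s)$. Then the data can be changed so that the arrival rate is positive, every station has a working mode, and every maximizer of \eqref{E:greedy} at $s'$ has a strictly smaller rate than every maximizer at $s$.
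\end{lemma}

\begin{proof}
Choose $\kappa$ with $m_k(s')<\kappa<m_k(s)$. Allow each action of station $k$ to be combined with an optional boost, which adds $\varepsilon$ to its rate and $\varepsilon\kappa$ to its cost rate. If the arrival rate is zero, raise it to $\varepsilon$. Give each station that has no working mode a costless mode of rate $\varepsilon$.

The old and new systems can be coupled to agree until an exponential time of rate $O(\varepsilon)$. The expected absolute discounted cost after that time tends to zero with $\varepsilon$, uniformly over policies. The boost contributes at most $\varepsilon|\kappa|/\alpha$ in absolute cost. Hence the values converge as $\varepsilon\downarrow0$, and $m_k(s')<\kappa<m_k(s)$ persists for small $\varepsilon$.

Every maximizer then uses the boost at $s$, and none uses it at $s'$. The remaining part of the rate is weakly smaller at $s'$, because $m_k(s')<m_k(s)$.
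\end{proof}

\subsection{Station-dependent abandonment rates}

\begin{proof}[Proof of Theorem \ref{T:rates}]
Theorem \ref{T:exp} shows that (a) implies (b). An arrival followed by completions at stations $1,\dots,k-1$ adds one customer at station $k$, so (b) implies (c). It remains to show that (c) fails when two adjacent stations have different abandonment rates.

Set the arrival rate to zero. Give each of these two stations one working mode, and give the other stations none. For every station $i$ let $\ell_i=2(K+1-i)$. Charge $(\alpha+\theta_i)\ell_i$ per unit time for each customer at station $i$, and charge nothing for abandonments. Let $\ell(x)=\sum_i\ell_ix_i$, so that each completion lowers $\ell(x)$ by $2$.

From now on, call the two chosen stations $1$ and $2$. Let the working mode of station $i$ have rate $\nu_i$ and cost rate $(2-r_i)\nu_i$, where $r_1=r\in[0,1)$ and $r_2=1$. Dynkin's formula applied to $\ell$ gives
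\begin{equation}\label{E:VW}
V(x)=\ell(x)-W(x_1,x_2),
\end{equation}
where $W$ is the maximal discounted reward when a completion at station $i$ earns $r_i$ and there are no costs. Therefore
\[
m_1(n,j)=2+W(n-1,j+1)-W(n,j),\qquad m_2(n,j)=2+W(n,j-1)-W(n,j).
\]

A system can imitate one that has an extra customer at station $2$, losing at most that customer's reward. Hence $W(n,j)-W(n,j-1)\le1$, and it is optimal for station $2$ to work whenever it is nonempty. Its departure rate is then $d_j=\nu_2+j\theta_2$ for $j\ge1$, and we set $d_0=0$. Put
\[
u_j=W(0,j),\qquad \delta_j=u_{j+1}-u_j,\qquad \beta_i=\alpha+\theta_i,\qquad \varphi_i(j)=\prod_{l=1}^j\frac{d_l}{\beta_i+d_l}.
\]
We have $u_0=0$ and $\alpha u_j=\nu_2-d_j\delta_{j-1}$ for $j\ge1$. Taking differences yields
\begin{equation}\label{E:delta}
\delta_j=\delta_0\varphi_2(j),\qquad \delta_0=\frac{\nu_2}{\alpha+d_1}.
\end{equation}

\medskip\noindent\emph{Case 1: $\theta_1>\theta_2$.}
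Take $r=0$, and choose $\nu_2>0$ so small that $d_1<\theta_1$. Let $Q$ be the generator of the process in which station $1$ idles and station $2$ works. The optimality equation reads
\[
(\alpha-Q)(W-u)(n,j)=\nu_1\ind\{n\ge1\}\big(W(n-1,j+1)-W(n,j)\big)^+.
\]
Only finitely many states are reachable from a given state. As $\nu_1\downarrow0$, it follows first that $W-u=O(\nu_1)$, and then that
\[
W(n,j)=u_j+\nu_1\int_0^\infty e^{-\alpha t}(1-\rho_t^{\,n})\,\E_j[\delta_{X_t}]\dd t+O(\nu_1^2).
\]
Here $\rho_t=1-e^{-\theta_1t}$, and $X$ is the death process with rates $d_j$. We have $\E_0[\delta_{X_t}]=\delta_0$ and $\E_1[\delta_{X_t}]=\delta_0-(\delta_0-\delta_1)e^{-d_1t}$. Consequently, for $n\geq1$,
\[
m_1(n+1,0)-m_1(n,0)=\nu_1\int_0^\infty e^{-\beta_1t}\rho_t^{\,n-1}\big[\delta_0e^{-\theta_1t}-(\delta_0-\delta_1)e^{-d_1t}\big]\dd t+O(\nu_1^2).
\]

Since $d_1<\theta_1$ and $\delta_1<\delta_0$, the bracket is negative for all $t$ beyond some $t_0>0$. Divide the integral by $\rho_{t_0}^{\,n-1}$ and let $n\to\infty$. The part over $[0,t_0]$ stays bounded, while the rest tends to $-\infty$. Fix $n$ for which the integral is negative, and then take $\nu_1$ small. This gives $m_1(n+1,0)<m_1(n,0)$.

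\medskip\noindent\emph{Case 2: $\theta_1<\theta_2$.}
Take $\nu_2=1$ and $r>0$. Subtracting the optimality equation at $(0,j)$ from the one at $(1,j)$ shows that $\Gamma_j=W(1,j)-u_j$ satisfies
\begin{equation}\label{E:Gamma}
(\beta_1+d_j)\Gamma_j=d_j\Gamma_{j-1}+\nu_1(r+\delta_j-\Gamma_j)^+,\qquad j\ge0,
\end{equation}
where the first term on the right is absent for $j=0$. By induction on $j$, $\Gamma_j\to\gamma_j$ as $\nu_1\to\infty$, where
\[
\gamma_0=r+\delta_0,\qquad \gamma_j=\max\Big\{r+\delta_j,\ \frac{d_j}{\beta_1+d_j}\gamma_{j-1}\Big\}.
\]

Since $0<\beta_1<\beta_2$ and $\sum_{l\ge1}1/d_l=\infty$, we have $\varphi_2(j)<\varphi_1(j)$ for $j\ge1$. For the same reasons, $\varphi_1(j)\to0$ and $\varphi_2(j)/\varphi_1(j)\to0$. Let $J$ be the first $j$ for which $r+\delta_j>(r+\delta_0)\varphi_1(j)$. Then $J$ is finite, and $J\to\infty$ as $r\downarrow0$ by \eqref{E:delta}. Moreover,
\[
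\gamma_j=(r+\delta_0)\varphi_1(j)\ \text{ for }j<J,\qquad \gamma_J=r+\delta_J,\qquad \gamma_{J+1}\ge r+\delta_{J+1}.
\]

Let $w_j=u_j+\gamma_j$, which is the limit of $W(1,j)$. For $J\ge2$ we obtain
\[
w_{J+1}-w_J\ge\delta_{J+1},\qquad
w_{J-1}-w_{J-2}\le\delta_{J-2}-\frac{\delta_0\beta_1\varphi_1(J-2)}{\beta_1+d_{J-1}}.
\]
On the other hand, \eqref{E:delta} gives
\[
\delta_{J-2}-\delta_{J+1}=\sum_{l=J-1}^{J+1}\frac{\beta_2\,\delta_{l-1}}{\beta_2+d_l}\le\frac{3\delta_0\beta_2\varphi_2(J-2)}{\beta_1+d_{J-1}}.
\]
Combining these bounds,
\[
(w_{J+1}-w_J)-(w_{J-1}-w_{J-2})\ge\frac{\delta_0\,[\beta_1\varphi_1(J-2)-3\beta_2\varphi_2(J-2)]}{\beta_1+d_{J-1}}.
\]
The right side is positive when $J$ is large. Fix $r$ small enough for this, and then take $\nu_1$ large. We get $m_2(1,J+1)<m_2(1,J-1)$. Hence $m_2(1,j+1)<m_2(1,j)$ for $j=J-1$ or $j=J$.

\medskip
In both cases, Lemma \ref{L:pert} and the necessity of \eqref{E:greedy} in Lemma \ref{L:dp} show that (c) fails.
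\end{proof}

For a numerical instance of Case 2, take $\alpha=\theta_2=\nu_2=1$, $\theta_1=0$ and $r=1/15$. Then $\delta_j=2/((j+2)(j+3))$ and $\varphi_1(j)=2/(j+2)$, which give
\[
w_7-w_6=\tfrac1{60}<\tfrac1{55}=w_8-w_7.
\]
When the second queue is short, the customer at station $1$ is held back until that queue empties. When it is long, the customer is sent on at once. The switch between these two plans destroys the convexity of $V$ in $x_2$.

\begin{remark}
Monotonicity in a station's own queue also fails for two stations of the type in \cite{wa} placed in series, even with a common $\theta>0$. The reason is that slow service can shelter a customer from abandonment.

Modify Case 2 with $K=2$ and $\theta_2=\theta$ as follows. At station $1$, charge $4\alpha$ for holding and $4$ per abandonment, and add a costless sheltering mode of rate zero. At station $2$, let the working mode have rate $\theta+\nu_2$ and cost rate $\nu_2$, so that the departure rate is again $d_j$. An abandonment at station $1$ costs exactly the amount by which it lowers $\ell(x)$. Hence \eqref{E:VW} holds, with station $2$ earning at rate $\nu_2$ while it works. Since $W(1,j)\ge u_j$, sheltering is at least as good as idling, and so \eqref{E:Gamma} holds with $\theta_1=0$. The argument of Lemma \ref{L:pert} completes the example, and also allows the sheltering mode to have a small positive rate.
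\end{remark}

\subsection{Non-exponential patience}

\begin{proof}[Proof of Theorem \ref{T:nonexp}]
For exponential patience the ages are irrelevant, and Theorem \ref{T:exp} applies. Suppose that the patience distribution $G$ is not exponential. Write $\bar G=1-G$ and
\[
\eta(u)=\int_0^\infty e^{-\alpha t}\,\frac{\bar G(u+t)}{\bar G(u)}\dd t,
\qquad\text{so that}\qquad
\eta'=\Big(\alpha+\frac{G'}{\bar G}\Big)\eta-1.
\]
Because $0<\eta<1/\alpha$ and $G'$ is bounded, $\bar G(t)\sup_{0<u\le t}|\eta'(u)|$ is bounded in $t$. Because the hazard rate is not constant, $\eta'$ is not identically zero. The map $G$ is a homeomorphism from $[0,\infty]$ onto $[0,1]$. By the Weierstrass approximation theorem, there is therefore an $n\ge1$ with
\[
I:=\int_0^\infty e^{-\alpha t}G(t)^n\bar G(t)\eta'(t)\dd t\ne0.
\]

Let $\chi=-\operatorname{sign}I$, $c=2/\alpha$, $h=2+\chi$ and $h_1=c_1=0$. A customer of age $u$ who is never served has expected discounted cost
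\[
\ell(u)=h\eta(u)+c(1-\alpha\eta(u))=c+\chi\eta(u),
\]
which is positive and bounded. Let the arrival rate be $\lambda$, and give the server one costless working mode of rate $\varepsilon$.

A completion saves, in expectation, the value of $\ell$ at the age of the oldest customer. Under any policy, the system coincides with the unserved system up to time $t$ with probability at least $1-\varepsilon t$. Therefore, uniformly over states $s$ with ages $u_1,u_2,\dots$,
\[
V(s)=\frac{\lambda\ell(0)}{\alpha}+\sum_i\ell(u_i)-\varepsilon R(s)+O(\varepsilon^2),
\qquad
R(s)=\E_s\int_0^\infty e^{-\alpha t}\ell(O_t)\dd t.
\]
Here $O_t$ is the age of the oldest customer in the unserved system, and $\ell(O_t)$ is read as $0$ when that system is empty.

Let $s_i$ be the state with $i$ customers of age zero. One of these customers survives to time $t$ with probability $1-G(t)^i$. The probability that no later arrival of age greater than $u$ is present at time $t$ is $\exp(-\lambda\int_u^t\bar G)$. Hence
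\[
R(s_i)=\int_0^\infty e^{-\alpha t}\big[\ell(t)-G(t)^iD_\lambda(t)\big]\dd t,
\]
where
\[
D_\lambda(t)=\ell(0)e^{-\lambda\int_0^t\bar G}+\int_0^t\ell'(u)e^{-\lambda\int_u^t\bar G}\dd u.
\]
Since $m_1(s_i)=V(s_i)-V(s_{i-1})$, it follows that
\begin{equation}\label{E:arr}
m_1(s_{n+2})-m_1(s_{n+1})=\varepsilon\int_0^\infty e^{-\alpha t}G(t)^n\bar G(t)^2D_\lambda(t)\dd t+O(\varepsilon^2).
\end{equation}

For each $t>0$, $\lambda\bar G(t)D_\lambda(t)\to\ell'(t)$ as $\lambda\to\infty$. Also, because $\int_u^t\bar G\ge(t-u)\bar G(t)$,
\[
|\lambda\bar G(t)D_\lambda(t)|\le\frac{\ell(0)}{t}+\sup_{0<u\le t}|\ell'(u)|.
\]
After multiplication by $G(t)^n\bar G(t)$, the right side is bounded in $t$. By dominated convergence, $\lambda$ times the integral in \eqref{E:arr} tends to $\chi I<0$.

Choose $\lambda$ large and then $\varepsilon$ small. Then $m_1(s_{n+2})<m_1(s_{n+1})$. An arrival takes $s_{n+1}$ to $s_{n+2}$, so Lemma \ref{L:pert} completes the proof.
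\end{proof}

The equal ages in this construction are only a convenience. The functions $\ell$ and $R$ are continuous in the ages, and the error terms are uniform in them. The same arrival therefore lowers the optimal rate whenever the $n+1$ ages are sufficiently small.

\section{Conclusion}\label{S:conc}

We have studied service rate control in first-come-first-served tandem and fork-join networks with impatient customers. When deadlines and the information about them are unaffected by the control, a completion at one station never lowers the discounted optimal rate at another, whatever the patience distribution. The same holds for average cost with Poisson arrivals and i.i.d.\ patience times of finite mean. A common exponential abandonment rate gives monotonicity with respect to arrivals and queue lengths as well. Under discounting, this stronger property fails for suitable data whenever the abandonment rates in a line differ. It also fails for every non-exponential patience density that is bounded, continuous and positive.

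Several questions remain. We have not proved the converses for the average criterion. Our counterexample for two stations with $\theta_1>\theta_2$ involves an arrival, so monotonicity with respect to completions alone is undecided in that case. Finally, the proofs use the absence of overtaking, and stations with several servers would need a different argument.

\end{document}
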